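\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{How many subsocieties does majority rule need\\ in elections with multiple candidates?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Woeginger's reducibility to subsocieties requires that an election with $n$ voters give the same outcome, ties included, as a vote among its $n$ subsocieties of size $n-1$. Krukowski used this axiom to characterize majority (plurality) rule with abstentions and multiple candidates. We ask which other subsocieties could be used. For at least three candidates and at least five voters, we determine all weighted families of subsocieties to which majority rule is reducible. If such a family contains one subsociety of size $k$, where $2\leqslant k\leqslant n-2$, then it contains all $\binom nk$ of them, with equal weights. Consequently, among axioms that use at most $n$ proper subsocieties, Krukowski's characterization can hold only for those that coincide with Woeginger's whenever $n\geqslant5$. For two candidates, in contrast, we characterize majority rule using at most $n+1$ subsocieties of half the size. A third candidate thus raises the required number of half-size subsocieties from linear to exponential.
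\end{abstract}

\section{Introduction}
\label{section:intro}

``To be attached to the subdivision, to love the little platoon we belong to in society'' was, for Edmund Burke, the first principle of public affections. Many of our decisions are indeed made by little platoons: districts or committees vote first, and their verdicts are counted afterwards. It is well known that such a procedure may overturn the popular vote. If the platoons are allowed to overlap, however, they can be chosen so that this never happens. Our subject is the price of such a guarantee.

Consider $n$ voters, each of whom supports one of $m$ candidates or abstains. Following \cite{Krukowski}, by \emph{majority rule} we mean the rule which elects a candidate with more votes than any rival, and declares a tie if there is no such candidate. It is also known as plurality rule. Form $n$ subsocieties by leaving out each voter in turn, and let every subsociety cast one ballot for its own winner, abstaining in the case of a tie. Under majority rule this second election always has the same outcome as the original one. The property is called \emph{reducibility to subsocieties}. It belongs to a line of research which began with May's characterization of majority rule for two candidates (see \cite{May}):

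\begin{itemize}
\item In 2003 Woeginger proved that, for two candidates, majority rule is characterized by neutrality, Pareto optimality and reducibility to subsocieties (see \cite{Woeginger}).

\item In 2008 Chambers described the anonymous and unanimous rules whose outcome is unaffected by every division of the voters into disjoint districts (see \cite{Chambers}). Mori has recently derived impossibility theorems for preference aggregation from the same condition (see \cite{Mori}).

\item In 2009 Quesada characterized two-candidate majority rule with axioms based on splitting the society into two groups (see \cite{Quesada}).

\item In 2023 Krukowski showed that, for any number of candidates, majority rule is characterized by anonymity, neutrality, a duel property, Pareto optimality and reducibility to subsocieties (see \cite{Krukowski}).
\end{itemize}

The subsocieties of Woeginger and Krukowski are barely smaller than the society itself. It is natural to try to improve their theorems by using smaller subsocieties, or fewer of them. Whatever family one proposes, majority rule must at least satisfy the resulting axiom. A related question has been studied in circuit complexity, for two candidates and with neither abstentions nor a separate outcome for ties:

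\begin{itemize}
\item In 2017 Kulikov and Podolskii asked for which $k$ the majority of $n$ bits is computed by two layers of threshold gates with at most $k$ inputs each (see \cite{KulikovPodolskii}, and also \cite{Engels}). Posobin showed that $k=\frac23n+4$ suffices (see \cite{Posobin}).

\item In 2019 Hrube\v{s}, Natarajan Ramamoorthy, Rao and Yehudayoff proved that $k\geqslant n/2-o(n)$ is necessary (see \cite{HRRY}).
\end{itemize}

We answer the question in Krukowski's model. For $m\geqslant3$ and $n\geqslant5$, Theorem \ref{main} lists all the weighted families of subsocieties to which majority rule is reducible. Apart from one exceptional pattern on the sizes $1$ and $n-1$, the weight of a subsociety can depend only on its size. In particular, if a single subsociety has $\lfloor n/2\rfloor$ members, then at least
$$\binom{n}{\lfloor n/2\rfloor}=\Theta\left(2^n/\sqrt n\right)$$
subsocieties are needed. We deduce in Theorem \ref{unique} that, for $n\geqslant5$, no other family of at most $n$ proper subsocieties can take the place of Woeginger's in Krukowski's theorem.

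For two candidates the improvement is possible. Theorem \ref{halves} characterizes majority rule with at most $n+1$ subsocieties of at most $\lceil n/2\rceil$ members, and Theorem \ref{limits} shows that there is little room to go further.

Our lower bounds concern the axiom in the form used in \cite{Woeginger,Krukowski}. There are two rounds of voting, each member of a subsociety votes in it once, abstentions are allowed, and ties have to be reproduced as well as victories. The proofs rely on the last two features.

\section{Choosing the subsocieties: the basic tools}
\label{section:tools}

Let $V=\{1,\ldots,n\}$ be the set of voters. A profile $P=(P_1|\ldots|P_n)$ consists of ballots $P_i\in\{0,e_1,\ldots,e_m\}$, where $m\geqslant2$, the vector $e_a$ is a vote for candidate $a$, and $0$ is an abstention. We write $\Sigma_a(P)$ for the number of votes for $a$, and $P[S]$ for the restriction of $P$ to a subsociety $S\subseteq V$. A subsociety is \emph{proper} if $\emptyset\neq S\neq V$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$.

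A social choice function $f$ assigns an element of $\{0,e_1,\ldots,e_m\}$ to every profile with any number of voters. Majority rule is given by
$$\Maj(P):=\begin{cases}e_a&\text{if }\Sigma_a(P)>\Sigma_b(P)\text{ for every candidate }b\neq a,\\0&\text{if there is no such }a.\end{cases}$$
Its value on the empty profile is $0$. We use four axioms from \cite{Krukowski}, and a fifth in which the subsocieties are left to our choice.

\begin{description}
\item[\hspace{0.4cm} Anonymity (A).] Permuting the voters does not change the outcome.

\item[\hspace{0.4cm} Neutrality (N).] $f(\tau P)=\tau f(P)$ for every permutation $\tau$ of the candidates.

\item[\hspace{0.4cm} Duel property (DP).] If $a\neq b$ and all ballots lie in $\{0,e_a,e_b\}$, then so does $f(P)$.

\item[\hspace{0.4cm} Pareto optimality (PO).] If all ballots lie in $\{0,e_a\}$ and at least one is $e_a$, then $f(P)=e_a$.

\item[\hspace{0.4cm} Reducibility to a list (RS$_{\mathcal F}$).] Here $\mathcal F=(S_1,\ldots,S_r)$ is a nonempty list of nonempty subsets of $V$, possibly with repetitions. For every profile $P$ on $V$ we require
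$$f(P)=f\big(f(P[S_1])\,|\ldots|\,f(P[S_r])\big).$$
\end{description}

We call $(V-1,\ldots,V-n)$ \emph{Woeginger's list} and $(\{1\},\ldots,\{n\})$ the \emph{trivial list}, regardless of the order of the entries. Krukowski's theorem says that $\Maj$ is the only function which satisfies \textbf{(A)}, \textbf{(N)}, \textbf{(DP)}, \textbf{(PO)} and is reducible to Woeginger's list for every $n\geqslant2$.

It costs nothing to allow real weights. A \emph{scheme} on $V$ is a function $w:2^V\to[0,\infty)$. The \emph{score} of candidate $a$ is the total weight of the subsocieties which $a$ wins:
$$W_a(P):=\sum_{S:\ \Maj(P[S])=e_a}w(S).$$
We call $w$ \emph{exact} if, for every profile $P$ on $V$ and every candidate $a$,
$$\Maj(P)=e_a\quad\Longleftrightarrow\quad W_a(P)>W_b(P)\ \text{ for every }b\neq a.$$
The value $w(\emptyset)$ plays no role. Majority rule satisfies \textbf{(RS$_{\mathcal F}$)} if and only if the scheme which counts the occurrences of each set in $\mathcal F$ is exact.

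The simplest schemes are the \emph{layers} $L_1,\ldots,L_n$, where $L_k(S)=1$ if $|S|=k$ and $L_k(S)=0$ otherwise.

\begin{lemma}
\label{layers}
In the scheme $L_k$, the inequality $\Sigma_a(P)\geqslant\Sigma_b(P)$ implies $W_a(P)\geqslant W_b(P)$. If $\Maj(P)=e_a$, then $W_a(P)>W_b(P)$ for all $b\neq a$.
\end{lemma}
\begin{proof}
Let $A$ and $B$ be the sets of supporters of $a$ and $b\neq a$. Choose $A'\subseteq A$ with $|A'|=|B|$, and an involution $\sigma$ of $V$ which exchanges $A'$ with $B$ and fixes everybody else. Suppose that $b$ wins $S$. In $\sigma S$, candidate $a$ has at least $|S\cap B|$ votes, candidate $b$ has $|S\cap A'|<|S\cap B|$ votes, and the other tallies are the same as in $S$. Hence $a$ wins $\sigma S$, which proves the first claim.

Now let $\Maj(P)=e_a$ and put the voters in a queue. It starts with some $v\in A$ and continues in rounds. Each round takes one new member of $A-v$, followed by one new supporter of every other candidate who still has one. These rounds exhaust all the supporters, and the abstainers come last. Let $T$ consist of the first $k$ voters, and choose as $A'$ the first $|B|$ members of $A-v$.

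Then $a$ wins $T$, and $|T\cap A'|\leqslant|T\cap B|+1$. In $\sigma T$, candidate $b$ has $|T\cap A'|$ votes, while $a$ has at least $|T\cap B|+1$, counting that of $v$. So $b$ does not win $\sigma T$, and the injection $S\mapsto\sigma S$ from the sets won by $b$ to the sets won by $a$ misses $T$.
\end{proof}

We will use three observations about an exact scheme $w$. First, suppose that candidates $1$ and $2$ have equally many votes and nobody else has any. All the other scores are then zero, so exactness forces
\begin{equation}
\label{tie}
W_1(P)=W_2(P).
\end{equation}

Second, for $n\geqslant2$ and $l\in V$, the scheme
$$w^l(S):=w(S)+w(S+l),\qquad S\subseteq V-l,$$
is exact on $V-l$. Indeed, its scores are those of $w$ when voter $l$ abstains.

Third, fix distinct voters $i,j$ and put $R:=V\setminus\{i,j\}$. The difference between their roles is recorded by the \emph{defect}
$$g(T):=w(T+i)-w(T+j),\qquad T\subseteq R.$$
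For $l\in R$, the defect of $w^l$ is
\begin{equation}
\label{defect}
g^l(T)=g(T)+g(T+l),\qquad T\subseteq R-l.
\end{equation}
Any two sets of equal size are connected by a sequence of exchanges of one voter for another. So $w$ is constant on the sets of size $k$ if and only if all defects vanish on the sets of size $k-1$.

\begin{lemma}
\label{complement}
If $w$ is exact, then $w(S)-w(V\setminus S)$ depends only on $|S|$. Equivalently, every defect satisfies $g(T)+g(R\setminus T)=0$ for all $T\subseteq R$.
\end{lemma}
\begin{proof}
Put $G(T):=g(T)+g(R\setminus T)$. This is the difference between the values of $w(S)-w(V\setminus S)$ at $S=T+i$ and at $S=T+j$, so the two statements are equivalent.

We use induction on $n$, the case $n=1$ being trivial. For $l\in R$ and $T\subseteq R-l$, formula \eqref{defect} and the inductive assumption give
$$G(T)+G(T+l)=g^l(T)+g^l\big((R-l)\setminus T\big)=0.$$
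Hence $G(T)=(-1)^{|T|}\gamma$, where $\gamma:=G(\emptyset)$. We have to show that $\gamma=0$.

\medskip\noindent
\textbf{Case 1: $|R|$ is odd.} By the definition of $G$ we have $\gamma=G(\emptyset)=G(R)=-\gamma$.

\medskip\noindent
\textbf{Case 2: $|R|=2s$, where $s\geqslant0$.} Split $R$ into sets $A,B$ of size $s$ and put $x(T):=|T\cap A|-|T\cap B|$. Consider two tied profiles. In the first, $A+i$ votes for candidate $1$ and $B+j$ for candidate $2$. In the second, $i$ and $j$ exchange their ballots. Subtract the two instances of \eqref{tie}. The subsocieties which contain both or neither of $i,j$ cancel, and we are left with
$$\sum_{T\subseteq R}g(T)\,\psi(x(T))=0,\qquad\text{where }\ \psi(t):=\sgn(t+1)-\sgn(t-1).$$
We have $\psi(0)=2$, $\psi(\pm1)=1$, and $\psi=0$ at all other integers. Since $\psi$ is even and $x(R\setminus T)=-x(T)$, the same identity holds with $G$ in place of $g$.

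There are $\binom{2s}{s}$ sets with $x(T)=0$, all of even size, and $2\binom{2s}{s+1}$ sets with $x(T)=\pm1$, all of odd size. Therefore
$$0=2\gamma\left[\binom{2s}{s}-\binom{2s}{s+1}\right]=\frac{2\gamma}{s+1}\binom{2s}{s},$$
and $\gamma=0$.
\end{proof}

Lemma \ref{complement} leaves a great deal of freedom, since it allows us to add any common weight to a set and its complement. We will see in Section \ref{section:two} that this freedom is real for two candidates. The next section shows that a single vote for a third candidate removes almost all of it.

\section{Reducibility with three or more candidates}
\label{section:three}

With three candidates, a tie in the popular vote does not immediately yield a linear equation for the weights. We only know that \emph{some} two candidates share the highest score. The following auxiliary result overcomes this difficulty.

\begin{lemma}
\label{pairs}
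Let $m\geqslant3$ and let $n=2t+1\geqslant5$ be odd. An exact scheme gives the same weight to all two-element sets.
\end{lemma}
\begin{proof}
Put $u_i:=w(\{i\})$. By Lemma \ref{complement} there is a real number $\kappa$ such that
\begin{equation}
\label{kappa}
w(V-i)=u_i+\kappa\qquad\text{for every }i\in V.
\end{equation}
Fix a voter $y$ for whom $u_y$ is largest. Take any $l\neq y$ and any partition of $V-l$ into two sets of size $t$. Call the part containing $y$ by the name $A$, and the other one $B$. Let $P$ be the profile in which $A$ votes for candidate $1$, $B$ for candidate $2$, and $l$ for candidate $3$. We claim that $W_1(P)=W_2(P)$.

Candidate $3$ wins only the subsociety $\{l\}$, so
$$W_1(P)\geqslant u_y\geqslant u_l=W_3(P).$$
Any further candidates score zero. Since $\Maj(P)=0$, the highest score is shared. If the claim fails, we must therefore have
$$W_2(P)<W_1(P)=u_y=W_3(P).$$
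Then every subsociety won by candidate $1$, other than $\{y\}$, has weight zero. As $t\geqslant2$, there is a voter $i\in A-y$, and $u_i=0$. By \eqref{kappa} we get $\kappa=w(V-i)\geqslant0$. However, the tallies in $V-y$ are $t-1,t,1$, so candidate $2$ wins this subsociety and
$$W_2(P)\geqslant w(V-y)=u_y+\kappa\geqslant W_1(P).$$
This contradiction proves the claim.

Let $Q$ be obtained from $P$ by letting $l$ abstain. By \eqref{tie} we have $W_1(Q)=W_2(Q)$. The only subsocieties with different outcomes in $P$ and $Q$ are $\{l\}$ and the pairs $\{i,l\}$. Neither candidate $1$ nor candidate $2$ wins $\{l\}$ in either profile. The pair $\{i,l\}$ is tied in $P$ and follows voter $i$ in $Q$. Subtracting the two equalities of scores, we obtain
$$\sum_{i\in A}w(\{i,l\})=\sum_{i\in B}w(\{i,l\}).$$

This holds for every partition of $V-l$ into halves. Comparing two partitions which differ by an exchange of two voters, we see that all pairs containing $l$ have a common weight $\lambda_l$. For distinct $l,l'\neq y$ we have $\lambda_l=w(\{l,l'\})=\lambda_{l'}$. Every pair contains a voter other than $y$, so all pairs have the same weight.
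\end{proof}

\begin{lemma}
\label{middle}
Let $m\geqslant3$ and $n\geqslant5$. If $w$ is exact and $2\leqslant k\leqslant n-2$, then $w$ is constant on the sets of size $k$.
\end{lemma}
\begin{proof}
We use induction on $n$. For $n=5$, Lemma \ref{pairs} settles $k=2$, and Lemma \ref{complement} then settles $k=3$.

Let $n\geqslant6$ and fix distinct voters $i,j$. We have to prove that $g(T)=0$ for every nonempty proper subset $T$ of $R$. By \eqref{defect} and the inductive assumption applied to $w^l$, we have
$$g(T)+g(T+l)=0$$
whenever $l\in R\setminus T$ and both $T$ and $T+l$ are nonempty proper subsets of $R$. Such steps connect all the nonempty proper subsets of $R$. Indeed, each of them can be shrunk to a singleton, and two singletons are joined through their union, which is proper as $|R|\geqslant4$. Hence there is a number $\gamma$ such that
$$g(T)=(-1)^{|T|}\gamma\qquad\text{for }\emptyset\neq T\subsetneq R.$$
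If $n$ is odd, Lemma \ref{pairs} says that $g$ vanishes on singletons, so $\gamma=0$. If $n$ is even, then $g(R\setminus T)=g(T)$ for these $T$, and Lemma \ref{complement} gives $\gamma=0$.
\end{proof}

The sizes $1$ and $n-1$ do admit an asymmetry. For $v\in V$, let $E_v$ be the scheme which gives weight $1$ to the sets $\{i\}$ and $V-i$ for every $i\neq v$, and weight $0$ to all other sets. We are ready for the main result.

\begin{theorem}
\label{main}
Let $m\geqslant3$ and $n\geqslant5$. A scheme is exact if and only if it agrees on all nonempty sets with
$$s_1L_1+\ldots+s_nL_n+\delta E_v$$
for some voter $v$ and some numbers $s_1,\ldots,s_n,\delta\geqslant0$ which are not all zero.
\end{theorem}
\begin{proof}
Let $w$ be exact. By Lemma \ref{middle}, for $2\leqslant k\leqslant n-2$ it has a constant value $s_k$ on the sets of size $k$. Put $s_n:=w(V)$ and $u_i:=w(\{i\})$. By Lemma \ref{complement}, formula \eqref{kappa} holds for some $\kappa$, whatever the parity of $n$.

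Let three distinct voters $i,j,l$ support three distinct candidates while everybody else abstains. A subsociety has a winner precisely when it contains exactly one of these voters. The three scores are therefore $u_i+C$, $u_j+C$ and $u_l+C$, where
$$C=\sum_{k=2}^{n-2}\binom{n-3}{k-1}s_k,$$
and all other scores are zero. The profile is tied, so the maximum of $u_i,u_j,u_l$ is attained at least twice. It follows that at most one of $u_1,\ldots,u_n$ is smaller than $u:=\max_iu_i$. Choose $v$ with the smallest $u_v$ and put
$$\delta:=u-u_v,\qquad s_1:=u_v,\qquad s_{n-1}:=w(V-v).$$
For $i\neq v$ we have $w(\{i\})=s_1+\delta$ and, by \eqref{kappa}, $w(V-i)=s_{n-1}+\delta$. This is the required form. The coefficients cannot all vanish, since a unanimous profile has a winner.

For the converse, fix $v$ and a profile $P$. If everybody abstains, all scores are zero and there is nothing to prove. Otherwise let $t\geqslant1$ be the largest tally, and call the candidates with $t$ votes \emph{leaders}. Let $N_c$ be the number of supporters of candidate $c$ other than $v$.

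\medskip\noindent
\textbf{Case 1: One leader $a$.} No set $V-i$ is won by a rival of $a$, so in $E_v$ a rival $c$ scores $N_c<n/2$. For each $i\neq v$, candidate $a$ wins $\{i\}$ if $i$ supports $a$, and wins $V-i$ otherwise. So $a$ scores at least $n-1$ and is strictly ahead in $E_v$. By Lemma \ref{layers}, the same is true in every layer, and hence in the combination.

\medskip\noindent
\textbf{Case 2: Exactly two leaders $a,b$.} The set $V-i$ is won by $b$ if $i$ supports $a$, by $a$ if $i$ supports $b$, and by nobody otherwise. In $E_v$, both leaders thus score $N_a+N_b\geqslant2t-1$, while everybody else scores at most $t-1$. By Lemma \ref{layers}, $a$ and $b$ also share the highest score in every layer. So they share it in the combination.

\medskip\noindent
\textbf{Case 3: At least three leaders.} Every set $V-i$ is tied, so in $E_v$ each candidate $c$ scores $N_c\leqslant t$. There are two leaders whom $v$ does not support, and they both score $t$. As in Case 2, they share the highest score in the combination.
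\end{proof}

\begin{corollary}
\label{count}
Let $m\geqslant3$ and $n\geqslant5$, and suppose that $\Maj$ satisfies \textbf{(RS$_{\mathcal F}$)}.
\begin{enumerate}
\item If $\mathcal F$ contains a set of size $k$, where $2\leqslant k\leqslant n-2$, then it contains all $\binom nk$ sets of this size, equally often.
\item If $\mathcal F$ consists of proper subsocieties, then it has at least $n$ entries. Equality holds only for the trivial list and for Woeginger's list.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part is Lemma \ref{middle}. For the second, apply Theorem \ref{main} and note that $s_n=0$. The scheme $E_v$ uses $2n-2>n$ sets, and $L_k$ uses more than $n$ sets if $2\leqslant k\leqslant n-2$. Each of $L_1$ and $L_{n-1}$ uses exactly $n$ sets, and they have no set in common.
\end{proof}

The bound $\binom nk$ is attained by $L_k$. We now return to the axiomatic question.

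\begin{theorem}
\label{unique}
Let $m\geqslant3$. For every $n\geqslant2$, let $\mathcal F_n$ be a list of at most $n$ proper subsocieties of $\{1,\ldots,n\}$. Suppose that \textbf{(A)}, \textbf{(N)}, \textbf{(DP)}, \textbf{(PO)} and all the axioms \textbf{(RS$_{\mathcal F_n}$)} are satisfied by $\Maj$ and by no other social choice function. Then $\mathcal F_n$ is Woeginger's list for every $n\geqslant5$.
\end{theorem}
\begin{proof}
By Corollary \ref{count}, each $\mathcal F_n$ with $n\geqslant5$ is either trivial or Woeginger's. Suppose that $\mathcal F_q$ is trivial for some $q\geqslant5$. Call a profile \emph{special} if it has $q$ voters, of whom $q-1$ support one candidate and the remaining one supports another. Let $f=0$ on special profiles and $f=\Maj$ elsewhere. Then $f\neq\Maj$, and $f$ satisfies \textbf{(A)}, \textbf{(N)}, \textbf{(DP)} and \textbf{(PO)}. We reach a contradiction by checking every \textbf{(RS$_{\mathcal F_n}$)}.

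For $n\leqslant4$ the axiom involves no special profile. For a trivial list it follows from \textbf{(A)}, because $f$ returns the ballot of a lone voter. For Woeginger's list it involves only profiles with $n-1$ and $n$ voters, and $n\neq q$. So it remains to consider Woeginger's list for $n=q+1$, and a profile $P$ such that some $P[V-i]$ is special.

In such a profile some candidate $a$ has $q-1$ or $q$ votes, and the rivals have at most two votes together. Since $q-2>2$, every $f(P[V-l])$ is $e_a$ or $0$. At least one of them is $e_a$: if $a$ has $q-1$ votes, remove a supporter of $a$, and if $a$ has $q$ votes, remove the only other voter. By \textbf{(PO)}, the second round gives $e_a=f(P)$.
\end{proof}

\section{Reducibility with two candidates}
\label{section:two}

For $m=2$ we identify the ballots $e_1,0,e_2$ with $1,0,-1$. A profile is then a vector $x\in\{-1,0,1\}^V$. We put $x(S):=\sum_{i\in S}x_i$, so that
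$$W_1(x)-W_2(x)=\sum_Sw(S)\sgn x(S).$$
We call a family of proper subsocieties \emph{splitting} if, for every profile with $x(V)>0$, it has a member $S$ with $0\leqslant x(S)\leqslant x(V)$.

\begin{lemma}
\label{twoclass}
Let $m=2$. A scheme with $w(\emptyset)=0$ is exact if and only if
$$w=s_1L_1+\ldots+s_nL_n+z,$$
where all $s_k\geqslant0$, the scheme $z$ is supported on proper subsocieties and satisfies $z(S)=z(V\setminus S)$, and either some $s_k$ is positive or the support of $z$ is splitting.
\end{lemma}
\begin{proof}
If $w$ is exact, put $z(S):=\min\{w(S),w(V\setminus S)\}$. Then $z(\emptyset)=z(V)=0$. By Lemma \ref{complement}, the difference $w(S)-z(S)=\max\{w(S)-w(V\setminus S),0\}$ depends only on $|S|$. So $w$ has a decomposition as displayed, and it remains to decide when such a sum is exact.

Consider the quantity $\sgn x(S)+\sgn x(V\setminus S)$. If $x(V)=0$, it is zero. If $x(V)>0$, it is nonnegative, and it is positive exactly when $0\leqslant x(S)\leqslant x(V)$. By Lemma \ref{layers}, the contribution of a layer to $W_1-W_2$ is zero if $x(V)=0$ and positive if $x(V)>0$. The case $x(V)<0$ is symmetric. Hence the sum is exact if and only if some $s_k$ is positive or the support of $z$ is splitting.
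\end{proof}

To obtain a small splitting family we borrow the sliding intervals which are standard in the theory of balancing sets (see \cite{ABCO,HRRY}). For $n\geqslant2$, put $h:=\lfloor n/2\rfloor$ and $I_j:=\{j+1,\ldots,j+h\}$. Let $\mathcal H_n$ be the list of the sets
$$I_j\quad\text{and}\quad V\setminus I_j,\qquad 0\leqslant j\leqslant\lceil n/2\rceil-1.$$
It has $2\lceil n/2\rceil\leqslant n+1$ entries, each of size $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$.

\begin{theorem}
\label{halves}
Let $m=2$. A social choice function satisfies \textbf{(A)}, \textbf{(N)}, \textbf{(PO)} and \textbf{(RS$_{\mathcal H_n}$)} for all $n\geqslant2$ if and only if it is majority rule.
\end{theorem}
\begin{proof}
To prove that $\Maj$ satisfies the axioms it suffices, by Lemma \ref{twoclass}, to show that $\mathcal H_n$ is splitting. The list contains all of $I_0,\ldots,I_h$, since $I_h=V\setminus I_0$ for even $n$. Let $d:=x(V)>0$ and suppose that none of $x(I_0),\ldots,x(I_h)$ lies in $[0,d]$. Consecutive terms differ by at most $2$, so either all of them are at most $-1$, or all are at least $d+1$. Both possibilities contradict the inequality
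$$|x(I_0)+x(I_h)-d|\leqslant1,$$
which holds because the disjoint sets $I_0$ and $I_h$ miss at most one voter.

Conversely, let $f$ satisfy the axioms. If $x(V)=0$, then $-x$ is a rearrangement of $x$, so \textbf{(A)} and \textbf{(N)} give $f(x)=-f(x)=0$. By \textbf{(N)}, it remains to prove that $d:=x(V)>0$ implies $f(x)=1$. We use induction on $n$, the case $n=1$ being \textbf{(PO)}.

Let $n\geqslant2$. Match equal ballots in pairs for as long as possible, so that at most one ballot of each kind is left over. By \textbf{(A)} we may assume that each matched pair occupies positions $i$ and $i+h$ for some $1\leqslant i\leqslant h$. Every $S$ in $\mathcal H_n$ contains exactly one of these two positions. At most two nonzero ballots are unmatched, and so
$$|x(S)-x(V\setminus S)|\leqslant2.$$
Hence $x(S)\geqslant(d-2)/2>-1$, that is, $x(S)\geqslant0$ for every $S$ in $\mathcal H_n$. Moreover, at least one of $x(I_0)$ and $x(V\setminus I_0)$ is positive. By the inductive assumption, all ballots in the second round are $0$ or $1$, and at least one is $1$. Now \textbf{(RS$_{\mathcal H_n}$)} and \textbf{(PO)} give $f(x)=1$.
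\end{proof}

Our last theorem shows that, with all sizes below $n/2$, even two candidates need entire layers, and that the number of sets in $\mathcal H_n$ is asymptotically optimal. The proof of the second part adapts the polynomial method of Heged\H{u}s \cite{Hegedus} and of \cite{HRRY} to ballots with three values. It ends with the interpolation argument of Alon and F\"uredi \cite{AlonFuredi}.

\begin{theorem}
\label{limits}
Let $m=2$ and $n\geqslant2$, and let $w$ be an exact scheme supported on proper subsocieties.
\begin{enumerate}
\item If every set of positive weight has fewer than $n/2$ members, then $w$ is a combination of layers.
\item At least $p-1$ sets have positive weight, where $p$ is the largest prime not exceeding $n+1$. This bound is $n-o(n)$, and it equals $n$ when $n+1$ is prime.
\end{enumerate}
\end{theorem}
\begin{proof}
Decompose $w$ as in Lemma \ref{twoclass}. In the first part, a set and its complement cannot both have positive weight, so $z=0$.

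In the second part we have $s_n=0$. If some $s_k$ is positive, then at least $n\geqslant p-1$ sets have positive weight. Otherwise the support of $w$ is a splitting family which consists of some sets $S_1,\ldots,S_r$ and their complements, $2r$ sets in total. Suppose that $2r<p-1$. We can then choose $U\subseteq V$ with $|U|=p-1$ which meets all these $2r$ sets. Note that $p\geqslant3$. Over the field with $p$ elements, consider the polynomial
$$F(x):=\Big(1-\big(x(U)-1\big)^{p-1}\Big)\prod_{j=1}^r x(S_j\cap U)\,\big(x(S_j\cap U)-1\big)$$
in the variables $x_i$, $i\in U$. Its degree is at most $p-1+2r<2(p-1)$.

On the grid $\{-1,0,1\}^U$, the first factor is nonzero exactly when the integer $x(U)$ is $1$ or $1-p$. If $x(U)=1$, let all voters outside $U$ abstain. The splitting property gives a set in the support whose sum is $0$ or $1$. The same is then true of its complement, so $x(S_j\cap U)\in\{0,1\}$ for some $j$, and $F(x)=0$. If $x(U)=1-p$, then all $x_i$ are equal to $-1$. Since $1\leqslant|S_j\cap U|\leqslant p-2$ for every $j$, we get $F(x)\neq0$.

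Thus $(-1,\ldots,-1)$ is the only point of the grid at which $F$ does not vanish. Repeatedly replacing $x_i^3$ with $x_i$ preserves the values on the grid, does not increase the degree, and leads to a polynomial of degree at most $2$ in each variable. By uniqueness of interpolation, this polynomial is a nonzero multiple of $\prod_{i\in U}x_i(x_i-1)$. Its degree is $2(p-1)$, which is a contradiction. Finally, $p=n-o(n)$ by the prime number theorem.
\end{proof}

It remains to check that neither assumption of Theorem \ref{main} can be dropped. The lists $\mathcal H_n$ show that three candidates are needed. To see that five voters are needed, take $n=4$, any $m\geqslant3$, and the list of all four triples together with
$$\{1,3\},\quad\{2,4\},\quad\{1,4\},\quad\{2,3\}.$$
Lemma \ref{twoclass} covers the profiles in which at most two candidates receive votes. If the tallies are $2,1,1$, then the leader wins two triples and the rivals win nothing. If they are $1,1,1$, then the two pairs containing the abstainer are won by different candidates, and all other subsocieties are tied. If they are $1,1,1,1$, then nobody wins anything. The list is therefore exact, although it contains only four of the six pairs.

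\end{document}
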